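\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ccG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title[Gapped ground states from a tensor-train warm start]{Gapped lattice ground states from a tensor-train warm start in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-range spin Hamiltonians on $d$ sites of $\mathbb Z^D$, with $D$ fixed, that have bounded interactions, a unique ground state and a constant spectral gap. Suppose one is given a tensor train of polynomial rank whose overlap with the ground state is at least inverse polynomial. We prove that a variant of the Monte Carlo and sketching iteration of Chen, Khoo and Yu then computes the ground state to inverse-polynomial accuracy in time $\exp(\mathrm{polylog}\,d)$. No further assumption on entanglement or sign structure is needed. The reason is a structure theorem: across any bipartition, however long its boundary, a single inverse-polynomial Schmidt coefficient forces such a ground state to be close to a vector of quasi-polynomial Schmidt rank. We deduce this by showing that two such ground states with inverse-polynomial overlap are related, up to inverse-polynomial error, by a polylogarithmic-body operator. An example in two dimensions shows that polynomial rank does not suffice.
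\end{abstract}

\maketitle

\section{Introduction}

The ground state of $d$ interacting spins solves an eigenvalue problem whose size is exponential in $d$. Quantum Monte Carlo avoids this size by representing the state with random walkers, but cancellations between walkers can make the variance exponentially large. This is the sign problem, and the constraints commonly used to suppress it introduce a bias. Tensor-network methods instead store the state as a matrix product state, or tensor train (MPS/TT) \cite{oseledets}, and are limited by the rank that the state requires.

Chen, Khoo and Yu \cite{cky} proposed to alternate a short auxiliary-field Monte Carlo step with a sketching step that turns the walkers back into an MPS/TT. They report accurate energies on chains and on a two-dimensional lattice; see also \cite{yzk}. Their analysis concerns Markov chains and assumes that every iterate is nearly of low rank. They identify this approximation error as the place where the curse of dimensionality may return. For the quantum problem, two things have to be established:
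\begin{enumerate}
\item The ground state has an accurate MPS/TT approximation of moderate rank.
\item The iteration finds it, although intermediate states may be truncated severely.
\end{enumerate}
The first is the main obstacle. It holds for gapped chains \cite{hastings07,aklv}, which can be solved in polynomial time \cite{lvv}. In higher dimensions it is false in general. An area law, including the one recently announced for two dimensions \cite{openai}, still permits a rank exponential in the length of the cut.

On the other hand, a projection method is normally started from a trial state that overlaps the ground state. Estimating the energy from such a warm start is known as the guided local Hamiltonian problem. It is BQP-complete at inverse-polynomial precision, even on two-dimensional lattices, when no constant gap is promised \cite{gl,cade}. Whether a good classical trial state leaves room for an exponential quantum advantage in physical systems is much debated \cite{lee}.

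With a constant gap, classical polynomial filtering takes time $\exp(\widetilde O(\sqrt d))$. The faster methods known to us either give lower accuracy or assume more. Gharibian and Le Gall \cite{gl} reach an error proportional to $\|H\|$. Zhang, Wu and Yuan \cite{zwy} reach arbitrary constant error when the overlap is at least $1/\sqrt2$, and ask whether inverse-polynomial overlap can be handled for physical Hamiltonians. Truncated power methods \cite{kirby,cwz} assume that the ground state is sparse or has small $\ell_1$ norm. The quasi-polynomial algorithm of \cite{lph} follows a short gapped path from a state whose local marginals are known.

Our contribution is to show that, in a gapped lattice spin system, the existence of an MPS/TT warm start already implies item (1). All results concern bounded finite-range interactions in fixed dimension, with a unique ground state. For a gap of at least $1/\mathrm{polylog}\,d$ and inverse-polynomial error, they read as follows.
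\begin{enumerate}
\item If two such ground states have inverse-polynomial overlap, then one is approximated by applying to the other a sum of operators on $\mathrm{polylog}\,d$ sites each (Theorem~\ref{thm:fewbody}).
\item If such a ground state has one inverse-polynomial Schmidt coefficient across a bipartition, then it is approximated by a vector of Schmidt rank $\exp(\mathrm{polylog}\,d)$. The boundary of the bipartition does not enter the bound (Theorem~\ref{thm:rank}).
\item From any MPS/TT of polynomial rank and inverse-polynomial overlap, in any ordering of the sites, Monte Carlo with sketching finds the ground state in time $\exp(\mathrm{polylog}\,d)$ (Theorem~\ref{thm:main}). The walkers are not constrained, and the Hamiltonian may be frustrated or complex.
\end{enumerate}
The third statement answers the question of \cite{zwy} for gapped lattice spin systems and MPS/TT guides, with quasi-polynomial running time. Phase estimation on these inputs has at most a quasi-polynomial advantage. The warm start is a real restriction for $D\ge2$: Corollary~\ref{cor:entropy} shows that it cannot exist once the entanglement entropy across one cut of the train grows like a power of $d$.

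The closest structural results depend on the size of a region or its boundary. In one dimension, passing from one large Schmidt coefficient to a tail bound is a step in the proof of the area law \cite{aklv}. That step uses an approximate ground-state projector whose rank grows with the boundary. Anshu, Harrow and Soleimanifar \cite{ahs} bound the difference between smoothed max- and min-entropies by roughly the size of the boundary, and by roughly its square root on lattices. Kuwahara, Arad, Amico and Vedral \cite{kaav} reverse a disturbance of a gapped ground state by a few-body operator, whose order grows as the square root of the disturbed volume. In Theorems~\ref{thm:fewbody} and \ref{thm:rank} the system size enters the corresponding quantities only through $\ln d$.

Section~\ref{sec:background} fixes notation and recalls two locality estimates. Section~\ref{sec:framework} describes the algorithm. Section~\ref{sec:structure} proves the two structure theorems, and Section~\ref{sec:convergence} uses them to prove convergence. Section~\ref{sec:example} shows that superpolynomial ranks are necessary, and Section~\ref{sec:conclusion} concludes.

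\section{Background and Preliminaries}\label{sec:background}

\subsection{Lattice Hamiltonians and notations}

Let $\Lambda\subset\mathbb Z^D$ consist of $d\ge2$ sites, each carrying the space $\mathbb C^n$. Distances are taken in the maximum norm. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\langle O\rangle_\xi=\langle\xi,O\xi\rangle$.

\begin{defn}\label{def:H}
A \emph{lattice Hamiltonian} of range $\varrho\ge1$ is a sum $H=\sum_{x\in\Lambda}h_x$, where $h_x$ is Hermitian, $\|h_x\|\le1$, and $h_x$ is supported within distance $\varrho$ of $x$. For $0<\gamma\le1$, it is \emph{$\gamma$-gapped} if its lowest eigenvalue $E_0$ is simple and all other eigenvalues are at least $E_0+\gamma$. Ground states are normalized.
\end{defn}

Constants $C,c>0$, and those in $O(\cdot)$, depend only on $D$, $\varrho$ and $n$. Throughout,
\[
\kappa=(D+1)(2D+1).
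\]

\begin{defn}
An operator is \emph{$q$-body} if it is a sum of operators each supported on at most $q$ sites. These sites need not be close to each other.
\end{defn}

For tensor trains we number the sites $1,\dots,d$ in an arbitrary way. The $k$-th unfolding $u^{\langle k\rangle}$ of a vector $u$ is the matrix with rows indexed by the states of the first $k$ sites and columns by those of the others. Its singular values are the Schmidt coefficients across that cut. An MPS/TT of rank at most $r$ has entries $u(s_1,\dots,s_d)=\ccG_1(s_1)\cdots\ccG_d(s_d)$, with matrices of size at most $r\times r$. Applying a tensor product of single-site operators, that is, a rank-one matrix product operator (MPO), does not increase the rank.

\subsection{Locality estimates}

We use the Lieb--Robinson bound and the exponential clustering theorem in the following forms. In both, $0<\theta\le1/2$.

\begin{lemma}[Lieb--Robinson bound, \cite{hk,ns}]\label{lem:LR}
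Let $G=\sum_{y\in\Lambda}g_y$, where $g_y$ is Hermitian, $\|g_y\|\le2$, and $g_y$ is supported within distance $a\ge1$ of $y$. Let $O$ be supported within distance $a$ of $x$. Let $G'$ be a partial sum of $G$ containing every $g_y$ with $\dist(x,y)\le Ca(a^DT+\ln(d/\theta))$. Then, for $|t|\le T$,
\[
\|e^{itG}Oe^{-itG}-e^{itG'}Oe^{-itG'}\|\le\theta\|O\|.
\]
\end{lemma}

To see the dependence on $a$, note that each term overlaps at most $(4a+1)^D$ terms. The usual series therefore gives
\[
\|[e^{itG'}Oe^{-itG'},g_y]\|\le4\|O\|\sum_{j\ge \dist(x,y)/(2a)-1}\frac{(4(4a+1)^D|t|)^j}{j!}.
\]
One applies $\sum_{j\ge j_0}u^j/j!\le e^{eu-j_0}$, sums over the omitted $y$, and integrates in time.

\begin{lemma}[Exponential clustering, \cite{hk,ns}]\label{lem:EC}
Let $\xi$ be the ground state of a $\gamma$-gapped lattice Hamiltonian. If the supports of $O$ and $O'$ are at distance at least $C\gamma^{-1}\ln(d/(\gamma\theta))$, then
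\begin{equation}\label{eq:cluster}
|\langle OO'\rangle_\xi-\langle O\rangle_\xi\langle O'\rangle_\xi|\le\theta\|O\|\|O'\|.
\end{equation}
\end{lemma}

\subsection{Gaussian filtering}

Let $H$ have ground state $\psi$, gap $\gamma$ and ground energy $0$. Let $m_\theta$ be the centered Gaussian law of variance $2\gamma^{-2}\ln(5/\theta)$, conditioned on $|t|\le2\gamma^{-1}\ln(5/\theta)$. Then
\begin{equation}\label{eq:filter}
\Big\|\int e^{itH}\,dm_\theta(t)-\psi\psi^*\Big\|\le\theta .
\end{equation}
Indeed, without conditioning the error is at most $\theta/5$. The excluded event has probability at most $2\theta/5$, so conditioning adds at most $4\theta/5$.

\section{Proposed Framework}\label{sec:framework}

In this section we specify the iteration. It keeps the two steps of \cite{cky}, with two changes. The auxiliary fields are drawn without importance sampling or constraint. The cores are computed one after another by orthogonal projection, as in randomized TT rounding \cite{aldaas}, in place of the parallel linear solves of \cite{cky}.

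\subsection{Monte Carlo propagation}

Put $\hat H=(H+dI)/(2d)$, so that $0\preceq\hat H\preceq I$, and let $P=I-\delta t\,\hat H$. For $0<\delta t\le c/d$ we use a random rank-one MPO $B$ such that
\begin{equation}\label{eq:B}
\|B\|\le2,\qquad \|\E B-P\|\le C\delta t^2 .
\end{equation}

For two-body spin-$1/2$ models, the discrete Hubbard--Stratonovich transformation provides one. Write $\hat H$ as a sum of $O(d)$ terms, with norms summing to $O(1)$, each of which is a single-site operator or has the form $JOO'$ with Pauli matrices on two sites. For a uniform sign $\omega$,
\[
e^{-\delta tJOO'}=e^{-\delta t|J|}\,\E\, e^{\omega\mu(O-\operatorname{sgn}(J)O')},\qquad \cosh2\mu=e^{2\delta t|J|}.
\]
Let $B$ be the product of these factors, with independent signs, and of the exponentials of $-\delta t$ times the single-site terms. Then $\E B=P+O(\delta t^2)$ and $\|B\|\le\exp(O(\sqrt{d\,\delta t}))$.

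For a general lattice Hamiltonian, expand $P=\sum_jc_jP_j$ into $O(d)$ tensor products of single-site unitaries, with $\|c\|_1=1+O(\delta t)$. Choose $j$ with probability $|c_j|/\|c\|_1$ and set $B=\|c\|_1(c_j/|c_j|)P_j$. This also satisfies \eqref{eq:B}.

\subsection{MPS/TT sketching}

A Gaussian sketch of size $\tilde r$ for the $k$-th cut is the $n^{d-k}\times\tilde r$ matrix $\Omega_k$ whose row $(s_{k+1},\dots,s_d)$ is the transpose of $\Gamma_{k+1}(s_{k+1})\cdots\Gamma_d(s_d)$. Here $\Gamma_j(s)$ has size $\tilde r\times\tilde r$, or $\tilde r\times1$ if $j=d$, and all entries are independent real $N(0,1/\tilde r)$ variables \cite{rr}. Each use of a sketch in Algorithm~\ref{alg} is an independent draw.

\begin{algorithm}[ht]
\caption{One iteration, with $N$ walkers, rank $R$ and sketch size $\tilde r$}\label{alg}
\begin{algorithmic}[1]
\State Given a unit MPS/TT $\phi_t$, draw independent copies $B_1,\dots,B_N$ of $B$. Set $w=\frac1N\sum_iB_i\phi_t$ and $Q_0=1$.
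\For{$k=1,\dots,d-1$}
\State Let $F_k=Q_{k-1}\otimes I_n$ and $M_k=F_k^*w^{\langle k\rangle}$. Compute $M_k\Omega_k$.
\State Let the columns of $\ccG_k$ be $R$ leading orthonormal eigenvectors of $(M_k\Omega_k)(M_k\Omega_k)^*$, or a full eigenbasis if this matrix has fewer than $R$ rows. Set $Q_k=F_k\ccG_k$.
\EndFor
\State Set $\ccG_d=Q_{d-1}^*w^{\langle d-1\rangle}$. The cores $\ccG_1,\dots,\ccG_d$ represent $y=(Q_{d-1}Q_{d-1}^*\otimes I_n)w$.
\State Return $\phi_{t+1}=y/\|y\|$, or $\phi_t$ if $y=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

The objects $w$, $Q_k$, $M_k$ and $\Omega_k$ are never formed entry by entry. The small matrix $M_k\Omega_k$ is a sum of $N$ tensor-train contractions. If $\phi_0$ has rank $r_0$, one iteration therefore costs $N\cdot\mathrm{poly}(d,r_0,R,\tilde r)$ operations. We count exact arithmetic operations and random draws, and charge polynomial cost for a dense eigendecomposition.

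\section{Entanglement of Gapped Ground States}\label{sec:structure}

In this section we prove the structure theorems. Let $\psi$ be the ground state of $H$, and let $\xi$ be another gapped ground state with $|\langle\psi,\xi\rangle|\ge\chi$. By \eqref{eq:filter}, a multiple of $\psi$ is nearly an average of the vectors $e^{itH}\xi$. We write $e^{itH}$ as a circuit of constant depth in which every gate nearly fixes $\psi$. Distant gates are nearly independent in $\xi$, so the overlap forces all but $O(\ln(e/\chi))$ of them, on average, to act trivially on $\xi$. This number does not depend on the size of the gates. We can thus enlarge the gates until the errors in independence are negligible.

\subsection{A circuit whose gates fix the ground state}

The next lemma combines two known constructions: the filtered local terms of Hastings and Kitaev \cite{hastings06,kitaev}, and the block decomposition of time evolution \cite{osborne,hhkl}. Tile $\mathbb Z^D$ by cubes of side $\ell$, and keep the at most $d$ cubes that meet $\Lambda$. Color each cube by its position in the tiling modulo $3$. Distinct cubes of the same color are at distance greater than $2\ell$. Number the cubes $b=1,\dots,b_*$ color by color.

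\begin{lemma}\label{lem:circuit}
Let $\psi$ be the ground state of a $\gamma$-gapped lattice Hamiltonian $H$. Let $T\ge1$, $|t|\le T$ and $0<\theta\le1/2$. Put
\[
a=C_1\gamma^{-1}\ln(dT/\theta),\qquad \ell=\lceil C_2a^{D+1}T\rceil ,
\]
with $C_1,C_2$ sufficiently large constants. There are Hermitian operators $A_b$, supported within distance $\ell$ of the cube $b$, such that
\[
\|A_b\|\le\pi,\qquad\|A_b\psi\|\le\theta,\qquad \|e^{it(H-E_0)}-e^{iA_{b_*}}\cdots e^{iA_1}\|\le\theta .
\]
\end{lemma}

\begin{proof}
Subtract $\langle h_x\rangle_\psi$ from each $h_x$. Now $H\psi=0$, $\langle h_x\rangle_\psi=0$ and $\|h_x\|\le2$. Let $\theta_1=\theta/(13dT)$ and
\[
\tilde h_x=\int e^{isH}h_xe^{-isH}\,dm_{\theta_1}(s).
\]
Then $\sum_x\tilde h_x=H$, and \eqref{eq:filter} gives $\|\tilde h_x\psi\|\le2\theta_1$. Define $g_x$ by the same integral, with $H$ replaced by the sum of the $h_y$ with $\dist(x,y)\le a-\varrho$. It is Hermitian, has norm at most $2$, and is supported within distance $a$ of $x$. Lemma~\ref{lem:LR}, applied with range $\varrho$, gives $\|g_x-\tilde h_x\|\le2\theta_1$. With $G=\sum_xg_x$ we obtain
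\begin{equation}\label{eq:g}
\|g_x\psi\|\le4\theta_1,\qquad\|e^{itG}-e^{itH}\|\le2dT\theta_1 .
\end{equation}

Let $G_{<j}$ be the sum of the $g_x$ over cubes of color less than $j$, and put $V_j(t)=e^{itG_{<j+1}}e^{-itG_{<j}}$. Then $e^{itG}=V_{3^D}(t)\cdots V_1(t)$. For a cube $b$ of color $j$, let $G_b=\sum_{x\in b}g_x$, and let $G_b^-$ consist of the terms $g_y$ of $G_{<j}$ with $\dist(y,b)\le\ell/2$. Set
\[
U_b(t)=e^{it(G_b^-+G_b)}e^{-itG_b^-}.
\]
This unitary is supported within distance $\ell/2+a\le\ell$ of $b$, so gates of one color have disjoint supports. Let $\tilde V_j$ be the product of the gates of color $j$. Differentiation gives
\[
V_j'=iV_j\sum_be^{itG_{<j}}G_be^{-itG_{<j}},\qquad
\tilde V_j'=i\tilde V_j\sum_be^{itG_b^-}G_be^{-itG_b^-},
\]
where $b$ runs over that color. By Lemma~\ref{lem:LR} with range $a$, the contributions of each $g_x$ to these two sums differ by at most $2\theta_1$. Integrating and summing over colors yields $\sum_j\|V_j(t)-\tilde V_j(t)\|\le2dT\theta_1$. Together with \eqref{eq:g}, the ordered product of all gates is within $4dT\theta_1\le\theta$ of $e^{itH}$.

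Each of the two exponents in $U_b$ is a partial sum of $G$. Hence \eqref{eq:g} gives $\|(U_b(t)-I)\psi\|\le8dT\theta_1$. Write $U_b(t)=e^{iA_b}$ using the principal argument. Since $|\arg z|\le\frac\pi2|z-1|$ on the unit circle, $\|A_b\psi\|\le4\pi dT\theta_1\le\theta$.
\end{proof}

\subsection{Overlap bounds the number of active gates}

The following moment bound has no factor of $d$ on its right-hand side.

\begin{lemma}\label{lem:moments}
Let $\psi,\xi$ be unit vectors with $|\langle\psi,\xi\rangle|\ge\chi>0$. Let $k\ge1$ be an integer and $0<\theta\le\chi^2(2d)^{-4k}$. Suppose that $\xi$ satisfies \eqref{eq:cluster} for supports at distance at least $\ell\ge1$. Let $X_b$ be at most $d$ Hermitian operators, supported on nonempty sets $Y_b$, with $\|X_b\|\le1$ and $\|X_b\psi\|\le\theta$. Call $b,b'$ adjacent if $\dist(Y_b,Y_{b'})<\ell$, and suppose that each index is adjacent to at most $\Delta$ indices, itself included. Then, with $\lambda=\ln(8/\chi^2)$,
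\[
\sum_{b_1,\dots,b_j}|\langle X_{b_1}\cdots X_{b_j}\rangle_\xi|\le\Delta^j(\lambda+j)^j+1,\qquad1\le j\le2k .
\]
The bound remains true if the factors in each summand are permuted in an arbitrary way.
\end{lemma}

\begin{proof}
Let $\Pi_b$ be the spectral projector of $X_b$ for eigenvalues of modulus greater than $\sqrt\theta$, and put $p_b=\langle\Pi_b\rangle_\xi$. Then $\|\Pi_b\psi\|\le\sqrt\theta$. We first show that
\begin{equation}\label{eq:active}
\sum_bp_b\le\Delta\lambda .
\end{equation}
Greedy coloring splits the indices into at most $\Delta$ classes in which distinct indices are nonadjacent. For one class $\mathcal I$, the operator $Q=\prod_{b\in\mathcal I}(I-\Pi_b)$ is a projector, and $\|\psi-Q\psi\|\le d\sqrt\theta\le\chi/2$. Thus $\|Q\xi\|\ge|\langle Q\psi,\xi\rangle|\ge\chi/2$. Splitting off one factor at a time by \eqref{eq:cluster}, we get
\[
\frac{\chi^2}4\le\langle Q\rangle_\xi\le\prod_{b\in\mathcal I}(1-p_b)+d\theta\le\exp\Big(-\sum_{b\in\mathcal I}p_b\Big)+\frac{\chi^2}8 .
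\]
So each class contributes at most $\lambda$, which proves \eqref{eq:active}.

Now fix $(b_1,\dots,b_j)$. Join two positions in $\{1,\dots,j\}$ when their indices are adjacent. Replacing every $X_b$ by $\Pi_bX_b\Pi_b$ changes the product by at most $j\sqrt\theta$. Factors from different connected components commute and are at distance at least $\ell$. The expectation therefore factors over components, up to an error $j\theta$. The product within a component has norm at most $1$, begins with some $\Pi_b$, and ends with some $\Pi_{b'}$. Its expectation has modulus at most $\sqrt{p_bp_{b'}}$. This includes components of size one, where $b=b'$. Hence, for any order of the factors,
\begin{equation}\label{eq:components}
|\langle X_{b_1}\cdots X_{b_j}\rangle_\xi|\le\prod_{\text{components }\mathcal C}\ \max_{i\in\mathcal C}p_{b_i}+2j\sqrt\theta .
\end{equation}
The error terms sum to at most $2jd^j\sqrt\theta\le(2d)^j\sqrt\theta\le1$.

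To sum the main terms, choose in every component a spanning tree rooted at a position that attains the maximum. Fix a rooted forest on $\{1,\dots,j\}$ with $u$ roots, and sum over all tuples whose indices are adjacent along its edges. By \eqref{eq:active}, each root contributes at most $\Delta\lambda$. Each other position has at most $\Delta$ choices once the index of its parent is fixed. There are at most $\binom ju j^{j-u}$ such forests. The total is at most $\sum_u\binom juj^{j-u}(\Delta\lambda)^u\Delta^{j-u}\le\Delta^j(\lambda+j)^j$.
\end{proof}

\subsection{Continuation from finitely many derivatives}

Lemma~\ref{lem:moments} controls a Taylor series only on a short interval and only to finite order. The next elementary lemma continues it to a longer interval. It plays the role of analytic continuation in Barvinok's interpolation method \cite{barvinok}.

\begin{lemma}\label{lem:continuation}
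Let $f$ be a smooth function from $[0,1]$ to a Hilbert space. Let $M>0$ and $K\ge1$, let $m\ge1$ be an integer, and put $k=4^{\lceil4K\rceil}m$. Suppose that $f^{(j)}(0)=0$ for $0\le j<k$, and that $\|f^{(j)}(s)\|\le Mj!K^j$ for $0\le j\le k$ and all $s$. Then $\|f(1)\|\le M2^{-m}$.
\end{lemma}

\begin{proof}
Let $u_j(s)=\|f^{(j)}(s)\|/(Mj!K^j)$ and $\tau=1/\lceil4K\rceil$. Say that $s$ has order $l$ if $u_j(s)\le2^{-l}$ for all $j<l$. The point $0$ has order $k$. Suppose that $s\le1-\tau$ has order $l$, where $l\le k$ is a positive multiple of $4$. For $j<l/4$, Taylor's theorem for $f^{(j)}$ and $K\tau\le1/4$ give
\begin{align*}
u_j(s+\tau)&\le2^{-l}\sum_{i=j}^{l-1}\binom ij4^{-(i-j)}+\binom lj4^{-(l-j)}\\
&\le2^{-l}(4/3)^{j+1}+2^l4^{-3l/4}\le2^{-3l/4}+2^{-l/2}\le2^{-l/4}.
\end{align*}
Thus $s+\tau$ has order $l/4$. After $\lceil4K\rceil$ steps, the point $1$ has order $m$.
\end{proof}

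\subsection{The structure theorems}

We now combine the three lemmas.

\begin{theorem}\label{thm:fewbody}
Let $\psi$ and $\xi$ be the ground states of two $\gamma$-gapped lattice Hamiltonians on $\Lambda$, and suppose that $|\langle\psi,\xi\rangle|\ge\chi>0$. Let $0<\epsilon<1$ and $L=\gamma^{-1}\ln(ed/(\chi\epsilon))$. There is a $q$-body operator $W$ with
\[
q\le CL^{\kappa},\qquad\|\psi-W\xi\|\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $H$ be the Hamiltonian of $\psi$. Let $\Delta$ be a constant, depending only on $D$, which is specified below. Choose, in this order,
\begin{gather*}
K=2\pi e\Delta,\qquad m=\Big\lceil\log_2\frac{24}{\epsilon\chi^2}\Big\rceil,\qquad k=4^{\lceil4K\rceil}m,\\
\theta=\tfrac14\epsilon\chi^2(2d)^{-4k-1},\qquad T=2\gamma^{-1}\ln\frac{20}{\epsilon\chi}.
\end{gather*}
Take $a$ and $\ell$ from Lemma~\ref{lem:circuit}, and set $q=k(3\ell)^D$. We have $k=O(\gamma L)$, $T=O(L)$ and $\ln(1/\theta)=O(\gamma^2L^2)$. It follows that $a=O(L^2)$, $\ell=O(L^{2D+3})$ and $q=O(L^{1+D(2D+3)})=O(L^\kappa)$. Since $\ell\ge a$ and $T\ge1/\gamma$, Lemma~\ref{lem:EC} gives \eqref{eq:cluster} at distance $\ell$ when $C_1$ is large enough.

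Let $\mathcal K$ be the linear space $\{W\xi:\ W\text{ is }q\text{-body}\}$. Fix $|t|\le T$, take the operators $A_b$ of Lemma~\ref{lem:circuit}, and put
\[
U(s)=e^{isA_{b_*}}\cdots e^{isA_1},\qquad v(s)=U(s)\xi .
\]
Each $A_b$ acts on at most $(3\ell)^D$ sites, so $v^{(j)}(0)\in\mathcal K$ for $j\le k$.

We next bound the derivatives at a fixed $s\in[0,1]$. Let $U_{<b}=e^{isA_{b-1}}\cdots e^{isA_1}$ and $X_b=\pi^{-1}U_{<b}^*A_bU_{<b}$. Then
\begin{equation}\label{eq:shift}
U(s+\tau)=U(s)\,e^{i\pi\tau X_{b_*}}\cdots e^{i\pi\tau X_1}.
\end{equation}
The $X_b$ are Hermitian and have norm at most $1$. Since $\|U_{<b}\psi-\psi\|\le d\theta$, they satisfy $\|X_b\psi\|\le2d\theta$. Conjugation by gates of one color enlarges a support by a distance of at most $3\ell$. Thus $X_b$ is supported on the set $Y_b$ of sites within distance $(3^{D+1}+1)\ell$ of $b$. The number of $b'$ with $\dist(Y_b,Y_{b'})<\ell$ is bounded in terms of $D$ alone, whatever the value of $\ell$. We take this bound as $\Delta$.

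Lemma~\ref{lem:moments} now applies with tolerance $2d\theta$. By \eqref{eq:shift},
\[
v^{(j)}(s)=(i\pi)^jU(s)\sum_{b_1,\dots,b_j}\mathcal T(X_{b_1}\cdots X_{b_j})\,\xi ,
\]
where $\mathcal T$ sorts the factors by decreasing index. The squared norm of this sum is a sum of expectations of $2j$ factors. For $1\le j\le k$ we obtain
\[
\|v^{(j)}(s)\|\le2(\pi\Delta)^j(\lambda+2j)^j\le2(2\pi\Delta)^jj!\,e^{\lambda/2+j}\le\frac6\chi\,j!K^j ,
\]
where we used $x^j\le j!e^x$ with $x=\lambda/2+j$. The last bound also holds for $j=0$.

Apply Lemma~\ref{lem:continuation} to the projection of $v$ onto $\mathcal K^\perp$. It gives $\dist(v(1),\mathcal K)\le6\cdot2^{-m}/\chi\le\epsilon\chi/4$. Since $\theta\le\epsilon\chi/4$, we conclude that
\[
\dist(e^{it(H-E_0)}\xi,\mathcal K)\le\epsilon\chi/2\qquad\text{for all }|t|\le T .
\]
The space $\mathcal K$ does not depend on $t$. Averaging over $m_{\epsilon\chi/4}$ and using \eqref{eq:filter} gives $\dist(\langle\psi,\xi\rangle\psi,\mathcal K)\le3\epsilon\chi/4$. Division by $|\langle\psi,\xi\rangle|\ge\chi$ completes the proof.
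\end{proof}

An MPS/TT warm start may have long-range correlations, so it cannot serve as $\xi$ in Theorem~\ref{thm:fewbody}. We apply the theorem to two copies of the ground state instead, using the standard swap identity for the purity.

\begin{theorem}\label{thm:rank}
Let $\psi$ be the ground state of a $\gamma$-gapped lattice Hamiltonian. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its Schmidt coefficients across an arbitrary bipartition $\Lambda=\Lambda_1\sqcup\Lambda_2$. Let $0<\epsilon<1$ and $L=\gamma^{-1}\ln(ed/(\sigma_1\epsilon))$. Then
\[
\sum_{i>r}\sigma_i^2\le\epsilon^2\qquad\text{for some }r\le d^{\,CL^\kappa}.
\]
\end{theorem}

\begin{proof}
Place two copies of the system on $\Lambda$, so that each site carries $\mathbb C^n\otimes\mathbb C^n$. The operator $H^{(2)}=\frac12(H\otimes I+I\otimes H)$ is a $(\gamma/2)$-gapped lattice Hamiltonian with ground state $\Psi=\psi\otimes\psi$. Let $\mathsf S$ exchange the two copies at every site of $\Lambda_1$. It is a product of single-site unitaries. Hence $\mathsf SH^{(2)}\mathsf S$ is also a $(\gamma/2)$-gapped lattice Hamiltonian of the same range, with ground state $\mathsf S\Psi$.

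From the Schmidt decomposition $\psi=\sum_i\sigma_i\,\mathsf l_i\otimes\mathsf r_i$ we get
\begin{equation}\label{eq:swap}
\mathsf S\Psi=\sum_{i,j}\sigma_i\sigma_j\,(\mathsf l_j\otimes\mathsf r_i)\otimes(\mathsf l_i\otimes\mathsf r_j),\qquad
\langle\Psi,\mathsf S\Psi\rangle=\sum_i\sigma_i^4\ge\sigma_1^4 .
\end{equation}
Theorem~\ref{thm:fewbody} gives a $q$-body operator $W$ with $q=O(L^\kappa)$ and $\|\mathsf S\Psi-W\Psi\|\le\epsilon$.

Now consider the cut \emph{between the two copies}. Across it, $\Psi$ is a product vector. An operator on $j$ doubled sites is a sum of at most $n^{2j}$ products of an operator on the first copy and one on the second. So $W\Psi$ has Schmidt rank at most
\[
r:=\sum_{j\le q}\binom djn^{2j}\le(1+dn^2)^q\le d^{\,CL^\kappa}.
\]
Across the same cut, \eqref{eq:swap} is a Schmidt decomposition of $\mathsf S\Psi$, with coefficients $\sigma_i\sigma_j$. By the Eckart--Young theorem, some set of at most $r$ pairs $(i,j)$ has $\sum\sigma_i^2\sigma_j^2\ge1-\epsilon^2$. These pairs use at most $r$ values of $i$. Since $\sum_j\sigma_j^2=1$, it follows that $\sum_{i\le r}\sigma_i^2\ge1-\epsilon^2$.
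\end{proof}

Read in the other direction, Theorem~\ref{thm:rank} says that large entanglement entropy rules out every low-rank warm start.

\begin{corollary}\label{cor:entropy}
In the setting of Theorem~\ref{thm:rank}, let $S_1=-\sum_i\sigma_i^2\ln\sigma_i^2$ and $S_\infty=-\ln\sigma_1^2$. Then
\[
S_\infty\le S_1\le C\big(\gamma^{-1}(S_\infty+\ln d)\big)^{\kappa+1}.
\]
Every unit vector $\phi$ of Schmidt rank at most $r_0$ across this bipartition satisfies
\[
|\langle\phi,\psi\rangle|^2\le r_0\,d\,\exp\big(-c\gamma S_1^{1/(\kappa+1)}\big).
\]
\end{corollary}

\begin{proof}
The inequality $S_\infty\le S_1$ holds for every state. Take $\epsilon=d^{-1/2}$ in Theorem~\ref{thm:rank}. Splitting the spectrum at $r$ gives $S_1\le\ln2+\ln r+\epsilon^2d\ln n$, which proves the upper bound. Finally, von Neumann's trace inequality gives
\begin{equation}\label{eq:overlap}
|\langle\phi,\psi\rangle|\le\sqrt{r_0}\,\sigma_1 ,
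\end{equation}
and we insert $S_\infty\ge c\gamma S_1^{1/(\kappa+1)}-\ln d$.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

In this section we prove Theorem~\ref{thm:main} under the following assumption.

\begin{assumption}\label{ass}
$H$ is a $\gamma$-gapped lattice Hamiltonian with ground state $\psi$. The initial vector $\phi_0$ is a unit MPS/TT of rank at most $r_0$, in some ordering of the sites, and $|\langle\psi,\phi_0\rangle|\ge\chi>0$. The numbers $\gamma$ and $\chi$ are given.
\end{assumption}

Once Theorem~\ref{thm:rank} is available, the argument follows known lines. We track the overlap with $\psi$, as in analyses of the truncated power method for sparse vectors \cite{yz,kirby,cwz}. We also use the fact that compression preserves overlaps with low-rank states even when it has a large error in norm. A sharper deterministic form of this fact is due to Cedillo Vayson de Pradenne and Cotler \cite{cc}. Here is the version needed for our sketch.

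\begin{lemma}\label{lem:sketch}
Let $\psi$ be a unit vector whose Schmidt coefficients satisfy $\sum_{i>r}\sigma_i^2\le\epsilon_1^2$ at each cut of the train. Let $\|w\|\le2$ and $\tilde r\ge2d$. The vector $y$ of Algorithm~\ref{alg} satisfies $\|y\|\le\|w\|$. With probability at least $1-144d^2R^2/\tilde r$, it also satisfies
\[
|\langle\psi,w-y\rangle|\le d\big(\sqrt{6r/R}+2\epsilon_1\big).
\]
\end{lemma}

\begin{proof}
The first claim holds because $y$ is an orthogonal projection of $w$. Fix $k$ and condition on the earlier sketches. Contract $M_k$ with $\Gamma_d,\dots,\Gamma_{k+1}$ in turn, and follow the Gram matrix $Z$ of its rows. It starts at $M_kM_k^*$ and ends at $\hat Z=(M_k\Omega_k)(M_k\Omega_k)^*$.

One contraction replaces $Z$ by the average of $\tilde r$ independent copies of $Y(g)Y(g)^*$. Here $g$ is a standard real Gaussian vector, $Y$ is linear in $g$, and $\E Y(g)Y(g)^*=Z$. The quantity $\|Y(g)\|_F^2$ is a positive semidefinite quadratic form in $g$ with mean $\tr Z$, so its second moment is at most $3(\tr Z)^2$. Thus the Gram matrices form a martingale whose increments have conditional mean square at most $3(\tr Z)^2/\tilde r$. At each step, $\E(\tr Z)^2$ grows by a factor of at most $1+2/\tilde r$. Since $\|M_k\|_F\le2$,
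\[
\E\|\hat Z-M_kM_k^*\|_F^2\le\frac{48d}{\tilde r}\Big(1+\frac2{\tilde r}\Big)^d\le\frac{144d}{\tilde r}.
\]
By Markov's inequality and a union bound, with the stated probability $\|\hat Z-M_kM_k^*\|\le1/R$ at every cut. Writing $\lambda_{R+1}$ for the $(R+1)$-st largest eigenvalue, or $0$ if there is none, we then have
\[
\|(I-\ccG_k\ccG_k^*)M_k\|^2\le\lambda_{R+1}(\hat Z)+\frac1R\le\lambda_{R+1}(M_kM_k^*)+\frac2R\le\frac6R .
\]

The projections telescope, so $w-y=\sum_{k<d}z_k$ with $z_k^{\langle k\rangle}=F_k(I-\ccG_k\ccG_k^*)M_k$. This matrix has operator norm at most $\sqrt{6/R}$ and Frobenius norm at most $2$. The matrix $\psi^{\langle k\rangle}$ is the sum of a matrix of nuclear norm at most $\sqrt r$ and one of Frobenius norm at most $\epsilon_1$. Hence $|\langle\psi,z_k\rangle|\le\sqrt{6r/R}+2\epsilon_1$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $0<\epsilon<1$ and
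\[
L=\gamma^{-1}\ln\frac{e\,d\,r_0}{\gamma\chi\epsilon}.
\]
There are choices of $\delta t$, $N$, $R$, $\tilde r$ and of the number $t_*$ of iterations of Algorithm~\ref{alg} for which the total cost is at most $d^{\,CL^\kappa}$ and, with probability at least $1-\epsilon$,
\[
\min_{|z|=1}\|\phi_{t_*}-z\psi\|\le\epsilon,\qquad 0\le\langle H\rangle_{\phi_{t_*}}-E_0\le2d\epsilon^2 .
\]
\end{theorem}

\begin{proof}
With a sufficiently small constant $c$, set
\[
\eta=\frac{\epsilon^2}2,\qquad\delta t=\frac{c\gamma\chi\eta}d,\qquad\beta=\frac{\gamma\,\delta t}{2d},\qquad\zeta=\frac{\beta\chi\eta}{40},\qquad t_*=\Big\lceil\frac4{\beta\chi}\ln\frac2\eta\Big\rceil .
\]
Since $\zeta=\delta t^2/(80c)$, the bias in \eqref{eq:B} is at most $\zeta/4$.

By \eqref{eq:overlap}, the ground state has $\sigma_1\ge\chi/\sqrt{r_0}$ at every cut of the train. Apply Theorem~\ref{thm:rank} with accuracy $\epsilon_1=\zeta/(8d)$. It shows that $\psi$ satisfies the hypothesis of Lemma~\ref{lem:sketch} with $r=\lceil d^{\,CL^\kappa}\rceil$. Choose
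\[
R=\Big\lceil\frac{96d^2r}{\zeta^2}\Big\rceil,\qquad
\tilde r=\Big\lceil\frac{288d^2R^2t_*}\epsilon\Big\rceil,\qquad
N=\Big\lceil\frac{128t_*}{\epsilon\zeta^2}\Big\rceil .
\]
These numbers, together with $t_*$ and $r_0$, are at most $d^{\,O(L^\kappa)}$. This proves the cost bound.

Given $\phi_t$, we have $\|w\|\le2$ and $\E\|w-\E w\|^2\le4/N$. Thus $\|w-P\phi_t\|\le\zeta/2$, except with probability $\epsilon/(2t_*)$. Lemma~\ref{lem:sketch} gives $|\langle\psi,w-y\rangle|\le\zeta/2$, except with the same probability. With probability at least $1-\epsilon$, every iteration therefore satisfies
\begin{equation}\label{eq:step}
|\langle\psi,y-P\phi_t\rangle|\le\zeta,\qquad\|y\|\le\|P\phi_t\|+\zeta .
\end{equation}

Let $\alpha_t=|\langle\psi,\phi_t\rangle|$. The eigenvalue $\lambda_0$ of $P$ on $\psi$ lies in $[1/2,1]$, and the other eigenvalues lie in $[0,\lambda_0(1-\beta)]$. Consequently,
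\[
\|P\phi_t\|\le\lambda_0\sqrt{1-\beta(1-\alpha_t^2)}\le\lambda_0\big(1-\tfrac\beta2(1-\alpha_t)\big).
\]
Suppose that $\alpha_t\ge\chi/2$. Then $\alpha_t>2\zeta$, so $y\ne0$. By \eqref{eq:step} and the inequality $1/(1-x)\ge1+x$ for $x<1$,
\[
\alpha_{t+1}\ge\frac{\alpha_t-2\zeta}{1-\frac\beta2(1-\alpha_t)+2\zeta}\ge\alpha_t+\frac\beta2\alpha_t(1-\alpha_t)-5\zeta .
\]
With our choice of $\zeta$, this implies
\[
1-\alpha_{t+1}\le\Big(1-\frac{\beta\chi}4\Big)(1-\alpha_t)+\frac{\beta\chi}4\cdot\frac\eta2 .
\]
In particular $\alpha_{t+1}\ge\min(\alpha_t,1-\eta/2)\ge\chi/2$, so the recursion holds for all $t<t_*$. It gives $1-\alpha_{t_*}\le\eta$. The squared distance to the nearest $z\psi$ is $2(1-\alpha_{t_*})\le\epsilon^2$. The energy error is at most $2d(1-\alpha_{t_*}^2)\le2d\epsilon^2$.
\end{proof}

\begin{rem}
The cost is $\exp(\mathrm{polylog}\,d)$ whenever $1/\gamma$ is polylogarithmic and $r_0$, $1/\chi$ and $1/\epsilon$ are at most quasi-polynomial. The energy, amplitudes and expectations of product observables of the output can be computed by contraction, and its Born distribution can be sampled, within the same bound. A normalized sum of $r_0$ product states is an admissible form for $\phi_0$. A warm start $U\phi_0$, with $U$ a known geometrically local circuit of constant depth, is covered by applying the theorem to $U^*HU$. The output is then $U\phi_{t_*}$.
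\end{rem}

\section{A Lower Bound on the Rank}\label{sec:example}

In this section we show that the ranks in Theorems~\ref{thm:rank} and \ref{thm:main} cannot be made polynomial, even for a product warm start with constant overlap.

\begin{proposition}\label{prop:lower}
Let $\Lambda$ be the $m\times m$ square grid, with $d=m^2$ large, and fix any ordering of its sites. There is a $1$-gapped nearest-neighbor qubit Hamiltonian whose ground state $\psi$ has overlap at least $e^{-1/2}$ with $|0\cdots0\rangle$, and for which every MPS/TT in this ordering within distance $1/d$ of $\psi$ has rank $d^{\,\Omega(\ln d/\ln\ln d)}$.
\end{proposition}

\begin{proof}
Cut the train after $\lfloor d/2\rfloor$ sites. If each side contains a whole row of the grid, then every column contains an edge crossing the cut. Otherwise one side contains no whole row. It meets at least $(m-1)/2$ rows, and each of them contains a crossing edge. In both cases there are $u\ge(m-1)/2$ disjoint crossing edges.

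On each of these edges, place the projector onto the orthogonal complement of $|00\rangle+u^{-1/2}|11\rangle$. On each remaining site, place $|1\rangle\langle1|$. The sum is $1$-gapped, and the overlap of its ground state with $|0\cdots0\rangle$ is $(1+1/u)^{-u/2}\ge e^{-1/2}$.

The squared Schmidt coefficients are $u^{-j}(1+1/u)^{-u}$, with multiplicity $\binom uj\ge(u/j)^j$. Level $j$ thus has total weight at least $j^{-j}/e$. A vector of Schmidt rank at most $\frac12\binom uj$ has squared distance at least $j^{-j}/(2e)$ from $\psi$. For $j=\lfloor\ln d/\ln\ln d\rfloor$ we have $j^j\le d$, so this exceeds $d^{-2}$. Finally, $\frac12(u/j)^j=d^{\,\Omega(j)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the unique gapped ground state of a finite-range spin system in fixed dimension, an MPS/TT approximation of polynomial rank and inverse-polynomial overlap can always be improved to an accurate one of quasi-polynomial rank. Unconstrained Monte Carlo propagation, combined with sketching, carries out this improvement in quasi-polynomial time. Both the sampling error and the approximation error are controlled by the gap and the warm start.

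The constants in our bounds are very large, and the exponent $\kappa$ is probably far from optimal. We have not treated fermions, degenerate ground spaces, or the parallel sketch of \cite{cky}. The bounds are also not useful for a start with overlap exponentially small in $d$. Two questions seem most important. One is whether $\ln r$ in Theorem~\ref{thm:rank} can be taken linear in $1+S_\infty$, up to polylogarithmic factors. The other is whether the energy alone can be computed in polynomial time, which Proposition~\ref{prop:lower} does not exclude.

\end{document}
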